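\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, natbib, enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fF}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\Gsf}{\mathsf G}
\newcommand{\Jsf}{\mathsf J}
\newcommand{\Zsf}{\mathsf Z}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Quantile Q-Learning]{Sharp Convergence Rates for Quantile Q-Learning in Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

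\begin{abstract}
The Q-factors of a dynamic program with quantile preferences can be learned by a recursion that uses only the signs of sampled Bellman errors. We ask how fast this recursion can converge. We treat finite models with synchronous sampling and nondegenerate noise, at all but finitely many quantile levels. Suppose that the step sizes are fixed in advance, with each step asymptotically negligible relative to the sum of those that remain. Then the optimal rate is $\exp(-It/\ln t)$ for an explicit constant $I$. Every smaller constant can be attained with probability close to one. From almost every initial condition, every larger constant is attained with probability zero. The constant depends only on the quantile level and on the probability mass on either side of each quantile, and it carries no factor for the horizon or the number of states. We also find the exact almost sure error envelope for classical step sizes. Given a lower bound on a probability margin, an adaptive rule converges geometrically.

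\smallskip
\noindent\textbf{Subject classification.} \emph{dynamic programming, quantile preferences, stochastic approximation}

\smallskip
\noindent\textbf{Area of review.} \emph{Decision Analysis}
\end{abstract}

\maketitle

\section{Introduction}

Many dynamic programs in economics, finance and operations research replace the expectation in the Bellman equation with a nonlinear certainty equivalent. Under quantile preferences, for example, the agent ranks continuation values by their $\tau$-quantile \citep{giovannetti, decastro}. Abstract dynamic programming supplies an optimality theory for models with such aggregators \citep{sargent, pengyeh}. In particular, \citet[\S6.2]{source} express a finite quantile decision process in terms of Q-factors and show that its Bellman equation has a unique solution $q^*$. They name Q-learning as a motivation, but they do not study a learning algorithm.

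There is an obvious candidate. In round $t$, sample a transition from each state-action pair. Raise the Q-factor by $\alpha_t\tau$ if the sampled reward plus continuation value exceeds it, and lower it by $\alpha_t(1-\tau)$ otherwise. This paper asks how fast the iterates $q_t$ can approach $q^*$ when the step sizes $\alpha_t$ are chosen as well as possible.

Ordinary Q-learning needs on the order of $\epsilon^{-2}$ samples to reach accuracy $\epsilon$ \citep{li}. The answer here is very different. We work with finite models in which the sampled values are not all deterministic at $q^*$, and we exclude finitely many values of $\tau$ at which ties occur. We prove the following.
\begin{enumerate}
\item Among predetermined step sizes with $\alpha_t=o(\sum_{s\geq t}\alpha_s)$, the optimal rate is $\exp(-It/\ln t)$, where $I$ is an explicit integral. Smaller constants can be attained with high probability. From almost every initial condition, larger ones cannot be attained with positive probability (Theorem~\ref{t:main}).
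\item For classical step sizes, including $\alpha_t=a(t+1)^{-\kappa}$ with $0<\kappa\leq1$, the ratio $\|q_t-q^*\|/(\alpha_t\ln t)$ has an explicit, positive and finite limit superior almost surely (Theorem~\ref{t:log}).
\item Given a lower bound on a probability margin, a rule that doubles or halves the step size converges geometrically from every initial condition (Theorem~\ref{t:adapt}).
\end{enumerate}
The constants in (i) and (ii) are those of the hardest single quantile in the model. For instance, with median preferences and three equally likely shocks, $I\approx0.117$ whatever the rewards, the number of states and the discount factor. This is an asymptotic statement: the horizon does enter our bounds on the time needed to reach that regime.

The update is the quantile recursion of \citet{robbins}, which \citet{dabney} brought to reinforcement learning. The closest earlier work is \citet{rowland}. They prove almost sure convergence of quantile temporal-difference learning to a set of fixed points, for a fixed policy and nonsummable steps, without rates. \citet{hau} study a smoothed update for a different objective, the quantile of total return. Q-learning with smoother recursive criteria is treated by \citet{shen} and \citet{thoppe}.

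It is also known that stochastic approximation is fast when its mean drift stays away from zero near the solution. In this setting \citet{lim} obtains the rate $1/t$ and \citet{law} prove exponential concentration. \citet{xu} and \citet{davis} use geometric step decay to reach accuracy $\epsilon$ on sharp minimization problems with polylogarithmically many samples. Rates close to geometric therefore have precedents. What we add is the exact constant, a converse that covers irregular and nonmonotone step sizes, and the finding that coupling through the Bellman equation leaves the constant unchanged.

The argument rests on a comparison with random walks. A coordinate with the largest error is always pushed toward $q^*$, an observation that also drives the proof of \citet{rowland}. We combine it with an exponential drift condition in the manner of \citet{hajek}. The exponent we use is an integrated local adjustment coefficient, an idea taken from ruin theory \citep{asmussen}. For the converse, note that the error must pass through $L$ scales to reach $e^{-L}$, and that a run of bad samples at any one of them can be irreversible. Surviving all of them requires a large deviation exponent of about $\ln L$ at most scales. We show that each round contributes at most about $I$ to the integral of this exponent over scales, whatever its step size. Hence about $L\ln L/I$ rounds are needed.

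Section~\ref{s:pre} collects facts from probability, and Section~\ref{s:model} describes the model and the algorithm. Section~\ref{s:stab} develops stability estimates, which Section~\ref{s:rates} turns into the main theorems. Applications follow in Section~\ref{s:app}.

\section{Preliminaries}\label{s:pre}

Functions on finite sets carry the pointwise order and the supremum norm $\|\cdot\|$. We write $x^+=\max\{x,0\}$ and $\omega(t)=t/\ln t$. The function $\omega$ is increasing for $t\geq3$.

\subsection{Two-Point Distributions}\label{ss:two}

Fix $0<a<p\leq1$. Let $\eta$ equal $a-1$ with probability $p$ and $a$ otherwise. Its \textbf{cumulant function} is
\[
\ell(\theta)=\ln\EE e^{\theta\eta}=a\theta+\ln(1-p+pe^{-\theta})\qquad(\theta\geq0).
\]
This function is decreasing in $p$. Since $\ell(0)=0$, $\ell'(0)=a-p$ and $0\leq\ell''\leq1/4$, we have
\begin{equation}\label{eq:hoef}
\ell(\theta)\leq-(p-a)\theta+\theta^2/8.
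\end{equation}
The \textbf{$\theta$-tilt} of $\eta$ is the distribution with density $e^{\theta\eta-\ell(\theta)}$ relative to the original one. It has mean $\ell'(\theta)$ and relative entropy $k(\theta)=\theta\ell'(\theta)-\ell(\theta)$. As $k'(\theta)=\theta\ell''(\theta)$, the function $k$ is increasing and $k(\theta)\leq\theta^2/8$.

If $p<1$, then $\ell$ is strictly convex and has a unique positive zero $\bar\theta$. Moreover, $\ell(\theta)/\theta$, extended by the value $a-p$ at zero, has a positive derivative on $[0,\infty)$, and
\begin{equation}\label{eq:int}
\int_0^{\bar\theta}\frac{-\ell(\theta)}{\theta}\,d\theta=\int_0^{\bar\theta}\frac{k(\theta)}{\theta}\,d\theta .
\end{equation}

\subsection{Probability Bounds}

We use four standard facts \citep[see, e.g.,][]{williams, dembo}.
\begin{enumerate}
\item[(F1)] A nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.
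\item[(F2)] If $(E_n)$ are events adapted to a filtration $(\mathcal G_n)$ and $\sum_n\PP(E_{n+1}\mid\mathcal G_n)=\infty$ almost surely, then infinitely many $E_n$ occur almost surely.
\item[(F3)] If $p<1$ and $\theta>0$, the average of $n$ independent copies of $\eta$ is at least $\ell'(\theta)$ with probability $e^{-(k(\theta)+o(1))n}$.
\item[(F4)] If $\mathbb Q$ has relative entropy $D$ with respect to $\PP$, then $\mathbb Q(E)\ln(1/\PP(E))\leq D+\ln2$ for every event $E$.
\end{enumerate}

\section{Quantile Dynamic Programs}\label{s:model}

This section introduces a mild generalization of the model in \citet[\S6.2]{source}, together with the constants that appear in our results.

\subsection{Definition and Properties}

Let $\Gsf$ be a set of $d$ state-action pairs and let $\Zsf$ be a finite set of shocks. For each $g\in\Gsf$, let $P(g,\cdot)$ be a distribution on $\Zsf$. Fix $\beta,\tau\in(0,1)$. We are given real-valued \textbf{targets} $F(g,z,q)$ that are order preserving in $q\in\RR^\Gsf$ and satisfy
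\begin{equation}\label{eq:disc}
F(g,z,q+\lambda)\leq F(g,z,q)+\beta\lambda\qquad\text{for all constants }\lambda\geq0 .
\end{equation}
The \textbf{Bellman operator} is
\[
(Tq)(g)=\min\Big\{v\in\RR:\sum_z\1\{F(g,z,q)\leq v\}P(g,z)\geq\tau\Big\}.
\]
It is order preserving and obeys $T(q+\lambda)\leq Tq+\beta\lambda$. It is therefore a contraction, with a unique fixed point $q^*$.

\begin{example}\label{ex:mdp}
In \citet[\S6.2]{source}, we have $g=(x,a)$ with state $x=(y,z)$. The distribution of the next shock $z'$ depends on $z$, the next state is $x'=(H(y,a,z'),z')$, and
\[
F(g,z',q)=r(x,a)+\beta\max_{a'\in\Gamma(x')}q(x',a'),
\]
where $\Gamma(x')$ is the set of feasible actions.
\end{example}

\subsection{Margins}

To treat overestimates and underestimates together, let $\Jsf=\Gsf\times\{+,-\}$ and set
\begin{align*}
\tau_{(g,+)}&=\tau, & p_{(g,+)}&=\sum_z\1\{F(g,z,q^*)\leq q^*(g)\}P(g,z),\\
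\tau_{(g,-)}&=1-\tau, & p_{(g,-)}&=\sum_z\1\{F(g,z,q^*)\geq q^*(g)\}P(g,z).
\end{align*}
The \textbf{margin} at $j\in\Jsf$ is $\Delta_j=p_j-\tau_j$. Because $q^*=Tq^*$, we have $\Delta_{(g,+)}\geq0$ and $\Delta_{(g,-)}>0$. The next assumption is in force everywhere except Section~\ref{ss:ties}.

\begin{assumption}\label{a:main}
The model satisfies
\begin{enumerate}
\item $\Delta:=\min_j\Delta_j>0$, and
\item $p_j<1$ for at least one $j$.
\end{enumerate}
\end{assumption}

Part (i) can fail only if $\tau$ is a sum of entries of some $P(g,\cdot)$, so it holds for all but finitely many $\tau$. Part (ii) says that at least one target is random at $q^*$. Note that $\Delta\leq\tau_0\leq1/2$, where $\tau_0:=\min\{\tau,1-\tau\}$.

Let $\ell_j$ and $k_j$ be the functions of Section~\ref{ss:two} for $(a,p)=(\tau_j,p_j)$. When $p_j<1$, let $\theta_j$ be the positive zero of $\ell_j$ and put
\[
I_j=\int_0^{\theta_j}\frac{-\ell_j(\theta)}{\theta}\,d\theta .
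\]
When $p_j=1$, put $\theta_j=I_j=\infty$. The two constants that govern convergence are
\[
I=\min_jI_j\qquad\text{and}\qquad\theta^*=\min_j\theta_j .
\]
Both are finite, and \eqref{eq:hoef} gives $I\geq4\Delta^2$ and $\theta^*\geq8\Delta$.

\subsection{The Algorithm}

Let $(\fF_t)$ be a filtration, and write $\PP_t$ and $\EE_t$ for conditioning on $\fF_t$. In round $t$ we observe, for every $g$, an $\fF_{t+1}$-measurable shock $Z_{t+1}(g)$ whose distribution given $\fF_t$ is $P(g,\cdot)$. Dependence across pairs is unrestricted. Starting from a nonrandom $q_0$, \textbf{quantile Q-learning} sets
\begin{equation}\label{eq:ql}
q_{t+1}(g)=q_t(g)+\alpha_t\big(\tau-\1\{F(g,Z_{t+1}(g),q_t)\leq q_t(g)\}\big).
\end{equation}

A \textbf{schedule} is a nonrandom positive sequence $(\alpha_t)$. We write $R_t=\sum_{s\geq t}\alpha_s$ and call the schedule \textbf{diffuse} if $\alpha_t/R_t\to0$. Nonsummable schedules are diffuse, as are all schedules with $\alpha_{t+1}/\alpha_t\to1$. Monotonicity is not required. For $c>0$, define the event
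\[
A_c=\big\{\|q_t-q^*\|\leq\exp(-ct/\ln t)\text{ for all large }t\big\}.
\]

\section{Stability Results}\label{s:stab}

This section compares \eqref{eq:ql} with random walks. For $j=(g,\pm)$, let $e_t(j)=\pm(q_t(g)-q^*(g))$. Then $\|e_t\|=\max_je_t(j)=\|q_t-q^*\|$ and
\[
e_{t+1}(j)=e_t(j)+\alpha_t\xi_t(j),\qquad\text{where }\xi_t(j)\in\{\tau_j-1,\tau_j\}.
\]
Let $M_t(j)$ be the largest value of $e_t(j')^+$ over indices $j'$ with the same sign as $j$. The comparison increments are
\begin{align*}
\eta_t(g,+)&=\tau-\1\{F(g,Z_{t+1}(g),q^*)\leq q^*(g)\},\\
\eta_t(g,-)&=1-\tau-\1\{F(g,Z_{t+1}(g),q^*)\geq q^*(g)\}.
\end{align*}
For each $j$, the sequence $(\eta_s(j))_{s\geq t}$ is {\sc iid} and independent of $\fF_t$. Its terms have mean $-\Delta_j$ and cumulant function $\ell_j$.

\subsection{Comparison}

The first lemma holds for any positive step sizes, random or not.

\begin{lemma}\label{l:comp}
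There is an $\epsilon_0>0$ such that, for all $t$ and $j$,
\begin{enumerate}
\item if $e_t(j)>\beta M_t(j)$, and in particular if $e_t(j)>\beta\|e_t\|$, then $\xi_t(j)\leq\eta_t(j)$, and
\item if $\|e_t\|\leq\epsilon_0$, then $\xi_t(j)\geq\eta_t(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g$ and write $F(q)=F(g,Z_{t+1}(g),q)$. We have
\[
\xi_t(g,+)=\tau-\1\{F(q_t)\leq q_t(g)\},\qquad\xi_t(g,-)=1-\tau-\1\{F(q_t)>q_t(g)\}.
\]
Order preservation and \eqref{eq:disc} give
\[
F(q^*)-\beta M_t(g,-)\leq F(q_t)\leq F(q^*)+\beta M_t(g,+).
\]
Assume the hypothesis of (i). If $j=(g,+)$, then $F(q^*)\leq q^*(g)$ implies $F(q_t)<q_t(g)$. If $j=(g,-)$, then $F(q^*)\geq q^*(g)$ implies $F(q_t)>q_t(g)$. This proves (i).

For (ii), take $2\epsilon_0$ below every nonzero value of $|F(g,z,q^*)-q^*(g)|$. If $\|e_t\|\leq\epsilon_0$ and $F(q^*)\neq q^*(g)$, then $F(q_t)-q_t(g)$ has the same strict sign as $F(q^*)-q^*(g)$. Hence $\eta_t(j)=\tau_j$ implies $\xi_t(j)=\tau_j$.
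\end{proof}

\subsection{Barriers}

In the next lemma we fix a sign and write $M_t$ for the common value of $M_t(j)$ over indices with that sign.

\begin{lemma}\label{l:bar}
Let the schedule satisfy $(\alpha_t/\alpha_{t+1}-1)\ln t\to c$, where $0\leq c<I$. There exist $b>0$, $t_0$ and numbers $\delta_s\downarrow0$ such that, if \eqref{eq:ql} is run from time $s\geq t_0$ onward and $M_s\leq(b/2)\alpha_s\ln s$, then
\[
\PP_s\{M_t>b\,\alpha_t\ln t\text{ for some }t\geq s\}\leq\delta_s .
\]
These quantities are unaffected when the schedule is multiplied by a positive constant. If $c=0$, then $b$ can be any number above $1/\theta^*$.
\end{lemma}

\begin{proof}
All indices in this proof have the fixed sign. Let $i$ minimize $p_j$ among them, so that $\ell_j\leq\ell_i$ for all $j$. We first construct $b>0$ and a function $W$ on $[0,\infty)$ such that $W'$ is uniformly continuous, $W'$ takes values in some $[w_1,w_2]\subset(0,\infty)$, and
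\begin{equation}\label{eq:W}
W(0)=0,\qquad W(b)>1,\qquad\ell_i(W'(y))+cyW'(y)<0\quad\text{for }0\leq y\leq b .
\end{equation}
If $c=0$ and $b>1/\theta^*$, take $W(y)=\theta y$ with $1/b<\theta<\theta^*$. If $c>0$ and $p_i=1$, take $b<\Delta_i/c$ and $W(y)=2y/b$.

In the remaining case, $\theta\mapsto-\ell_i(\theta)/\theta$ is a decreasing homeomorphism from $[0,\theta_i]$ onto $[0,\Delta_i]$. Its inverse $\vartheta$ satisfies $\int_0^{\Delta_i}\vartheta=I_i>c$. We can therefore choose $b<\Delta_i/c$ and $\kappa<1$ with $\kappa\int_0^b\vartheta(cy)\,dy>1$. Setting $W'(y)=\kappa\,\vartheta(c\min\{y,b\})$ gives \eqref{eq:W}.

Now define
\[
y_t(j)=\frac{e_t(j)^+}{\alpha_t\ln t},\qquad Y_t=\max_jy_t(j),\qquad\psi_t(j)=t^{W(y_t(j))},\qquad\Psi_t=\sum_j\psi_t(j).
\]
Suppose $Y_t\leq b$. The error terms below are uniform on this event and involve the schedule only through the ratios $\alpha_t/\alpha_{t+1}$. Since
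\[
\frac{\alpha_t\ln t}{\alpha_{t+1}\ln(t+1)}=1+\frac{c+o(1)}{\ln t},
\]
we have $y_{t+1}(j)\leq y_t(j)+O(1/\ln t)$. Hence $\psi_{t+1}(j)/\psi_t(j)$ is bounded above by a constant.

If $y_t(j)\geq1/\ln t$, then $e_{t+1}(j)>0$, so $y_{t+1}(j)-y_t(j)=(\xi_t(j)+cy_t(j)+o(1))/\ln t$ and
\[
\ln\psi_{t+1}(j)-\ln\psi_t(j)=W'(y_t(j))\,\big(\xi_t(j)+cy_t(j)\big)+o(1).
\]
If also $y_t(j)>\beta Y_t$, then Lemma~\ref{l:comp}(i) and \eqref{eq:W} give $\EE_t\psi_{t+1}(j)\leq(1-2\gamma)\psi_t(j)$ for a fixed $\gamma\in(0,1/2)$ and all large $t$.

Every other index has $y_t(j)<1/\ln t$ or $y_t(j)\leq\beta Y_t$. With $\beta'=1-(1-\beta)w_1/w_2<1$, we have $W(\beta y)\leq\beta'W(y)$ for all $y$. So these indices satisfy $\psi_t(j)\leq e^{w_2}\Psi_t^{\beta'}$. Summing over $j$, we obtain constants $C_1$, $C_2$ and $t_0$ such that
\[
\EE_t\Psi_{t+1}\leq(1-2\gamma)\Psi_t+C_1\Psi_t^{\beta'}\leq(1-\gamma)\Psi_t+C_2
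\qquad\text{when }Y_t\leq b\text{ and }t\geq t_0 .
\]

Let $\zeta$ be the first $t\geq s$ with $Y_t>b$. If $Y_s\leq b/2$, iteration gives
\[
\EE_s[\Psi_t\1\{\zeta\geq t\}]\leq(1-\gamma)^{t-s}d\,s^{W(b/2)}+C_2/\gamma .
\]
Since $\Psi_t\geq t^{W(b)}$ on $\{\zeta=t\}$, it follows that
\[
\PP_s\{\zeta<\infty\}\leq\frac d\gamma\,s^{W(b/2)-W(b)}+\frac{C_2}{\gamma}\sum_{t\geq s}t^{-W(b)} .
\]
The right side decreases to zero because $W(b)>\max\{1,W(b/2)\}$.
\end{proof}

For constant steps, a cruder argument gives explicit constants.

\begin{lemma}\label{l:block}
Let $0<\Delta_0\leq\Delta$, and put $\chi_N=2dN\exp(4-(1-\beta)\Delta_0^2N/8)$. If the step size equals $\alpha$ in the first $N$ rounds, then, with probability at least $1-\chi_N$,
\[
\|e_N\|\leq\big(\|e_0\|-\Delta_0N\alpha/2\big)^++\Delta_0N\alpha/32 .
\]
\end{lemma}

\begin{proof}
Put $B=\Delta_0N/32$, $K=(1-\beta)B-2$ and $b_t=(\|e_0\|-\Delta_0\alpha t/2)^++B\alpha$. We have $\chi_N\geq2dNe^{-4\Delta_0K}$, so we may assume $K>0$.

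Suppose that $t\leq N$ is the first time with $\|e_t\|>b_t$, and choose $j$ with $e_t(j)>b_t$. Let $s$ be the least time such that $e_r(j)>\beta b_r$ for all $r\in[s,t]$. Then $e_s(j)\leq b_s-K\alpha$. This is immediate if $s=0$, and otherwise it follows from $e_s(j)\leq\beta b_{s-1}+\alpha\leq\beta b_s+2\alpha$. In particular, $s<t$. Lemma~\ref{l:comp}(i) applies in rounds $s,\dots,t-1$, and $b_t\geq b_s-\Delta_0\alpha(t-s)/2$. Hence
\[
\sum_{r=s}^{t-1}\big(\eta_r(j)+\Delta_0/2\big)>K .
\]
For fixed $s$ and $j$, the exponential of $4\Delta_0$ times this sum is a supermartingale in $t$, by \eqref{eq:hoef}. Now apply (F1) and add over the $2dN$ choices of $(s,j)$.
\end{proof}

\subsection{Summable Schedules}

Fast convergence forces the steps to be summable.

\begin{lemma}\label{l:sum}
If $A_c$ is nonempty, then $\alpha_t=O(e^{-c\omega(t)})$. This bound in turn implies that, for each $c'\in(0,c)$, we have $R_t\leq e^{-c'\omega(t)}$ for all large $t$.
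\end{lemma}

\begin{proof}
The first claim follows from $\tau_0\alpha_t\leq\|e_t\|+\|e_{t+1}\|$. The second follows from $\sum_{s\geq t}e^{-c\omega(s)}\leq e^{-c'\omega(t)}\sum_{s\geq t}e^{-(c-c')\omega(s)}$, since the last sum tends to zero.
\end{proof}

For a summable schedule, let
\[
X_t(j)=\frac1{R_t}\sum_{s\geq t}\alpha_s\eta_s(j).
\]
This variable is independent of $\fF_t$ and has mean $-\Delta_j$. We need a lower bound on its upper tail.

\begin{lemma}\label{l:tilt}
Let the schedule be summable and diffuse. If $p_j<1$, $\theta>0$ and $x<\ell_j(\theta)/\theta$, then, as $t\to\infty$,
\[
-\ln\PP\{X_t(j)>x\}\leq(1+o(1))\Big(\ln2+\sum_{s\geq t}k_j(\theta R_s/R_t)\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law under which the variables $\eta_s(j)$, $s\geq t$, are independent and $\eta_s(j)$ is tilted by $\theta R_s/R_t$. Its relative entropy is the sum in the statement. Since $\ell_j'$ is increasing, the mean of $X_t(j)$ under $\mathbb Q$ is
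\[
\sum_{s\geq t}\frac{R_s-R_{s+1}}{R_t}\,\ell_j'\Big(\theta\frac{R_s}{R_t}\Big)\geq\int_0^1\ell_j'(\theta v)\,dv=\frac{\ell_j(\theta)}\theta .
\]
Its variance is at most $\sum_{s\geq t}(\alpha_s/R_t)^2\leq\sup_{s\geq t}\alpha_s/R_s$, which tends to zero. Thus $\mathbb Q\{X_t(j)>x\}\to1$, and (F4) gives the claim.
\end{proof}

\section{Convergence Rates}\label{s:rates}

We now prove the main results, all under Assumption~\ref{a:main}.

\subsection{The Optimal Rate}

\begin{theorem}\label{t:main}
Quantile Q-learning has the following properties.
\begin{enumerate}
\item Let $0<c<I$. For all $D,\delta>0$, there is a decreasing diffuse schedule such that $\PP(A_c)\geq1-\delta$ whenever $\|q_0-q^*\|\leq D$.
\item Let $c>I$. For every diffuse schedule, $\PP(A_c)=0$ for all $q_0$ outside a Lebesgue null set. If, in addition, $\alpha_t=O(e^{-ct/\ln t})$, then $\PP\{q_t\to q^*\}=0$ for the same $q_0$. The null set is empty when $p_j<1$ for all $j$.
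\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Fix $c'\in(c,I)$ and, for a large integer $s$, let
\[
\alpha_t=D\exp\big(-c'[\omega(t+s)-\omega(s)]\big).
\]
This schedule is decreasing and diffuse. If we start the clock at $s$ rather than $0$, it is a multiple of $e^{-c'\omega(t)}$. As $\omega(t+1)-\omega(t)\sim1/\ln t$, Lemma~\ref{l:bar} applies with constant $c'$. Its initial condition holds for large $s$ because $\|e_0\|\leq\alpha_0$. Applying it to both signs with $s$ large, we obtain a constant $b$ such that, with probability at least $1-\delta$, we have $\|e_t\|\leq b\,\alpha_t\ln(t+s)$ for all $t$. This event is contained in $A_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
By Lemma~\ref{l:sum}, after reducing $c$ slightly, it suffices to assume that $R_t\leq e^{-c\omega(t)}$ for large $t$, with $c>I$, and to prove that $\PP\{q_t\to q^*\}=0$. Put $y_t=e_t/R_t$ and $h_t=\alpha_t/R_{t+1}$. Then $h_t\to0$ and
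\begin{equation}\label{eq:y}
y_{t+1}=y_t+h_t(y_t+\xi_t).
\end{equation}

\emph{Step 1: constants.} Choose $i$ with $I_i=I$. Because $\ell_j(\theta)/\theta$ has a positive derivative when $p_j<1$, there is a $B>0$ such that, for all small $\epsilon>0$,
\begin{equation}\label{eq:B}
\frac{\ell_j(B\epsilon)}{B\epsilon}>2\epsilon-\Delta_j\ \text{ whenever }p_j<1,
\qquad\text{and}\qquad
\frac{\ell_i(\hat\theta)}{\hat\theta}>2\epsilon\ \text{ for }\hat\theta=\theta_i+B\epsilon .
\end{equation}
Let $m=5/\epsilon$ and, for $x>0$, define
\[
f(x)=k_i\big((1+\epsilon)\hat\theta x\big)\1\{x\leq1\}+B^2\epsilon^2\min\{1,x\}^2\,\1\{x\leq e^m\}.
\]
The function $f(x)/x$ is bounded, and
\[
I_\epsilon:=\int_0^\infty\frac{f(x)}x\,dx=\int_0^{(1+\epsilon)\hat\theta}\frac{k_i(\theta)}\theta\,d\theta+B^2\epsilon^2\Big(\frac12+\frac5\epsilon\Big).
\]
By \eqref{eq:int}, $I_\epsilon\to I$ as $\epsilon\to0$. Fix $\epsilon<(1-\beta)\Delta$ so that \eqref{eq:B} holds and $I_\epsilon<c$.

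\emph{Step 2: convergent paths.} Call time $t$ \textbf{viable} if $\|y_t\|\leq1$ and $y_t(j)<\Delta_j-\epsilon$ for every $j$ with $p_j=1$. We exclude those $q_0$ for which
\[
e_0(j)+\sum_{s<t}\alpha_sx_s=\Delta_jR_t
\]
for some $j$ with $p_j=1$, some $t$, and some $x_0,\dots,x_{t-1}\in\{\tau_j-1,\tau_j\}$. They form a countable union of hyperplanes, which is the null set in the theorem.

Suppose $q_t\to q^*$. Then $e_t(j)=-\sum_{s\geq t}\alpha_s\xi_s(j)$, so $y_t(j)\leq1-\tau_j$ for all $t$ and $j$. In particular, $\|y_t\|\leq1$. Now let $p_j=1$, so that $\Delta_j=1-\tau_j$ and $\eta_t(j)=-\Delta_j$ almost surely. If $\xi_t(j)=-\Delta_j$ for all large $t$, then $e_t(j)=\Delta_jR_t$ for large $t$, which we have excluded. So $\xi_t(j)>\eta_t(j)$ infinitely often.

At each such time, Lemma~\ref{l:comp}(i) gives $y_t(j)\leq\beta M_t(j)/R_t\leq\beta\Delta_j$, and hence $y_{t+1}(j)\leq\beta\Delta_j+2h_t$. At all other times, \eqref{eq:y} gives $y_{t+1}(j)\leq y_t(j)$. Therefore $\limsup_ty_t(j)\leq\beta\Delta_j<\Delta_j-\epsilon$. We conclude that, almost surely on $\{q_t\to q^*\}$, all large times are viable. It remains to show that, for each $t_1$,
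\begin{equation}\label{eq:goal}
\PP\{\text{every }t\geq t_1\text{ is viable}\}=0 .
\end{equation}

\emph{Step 3: a dichotomy.} For real $u$, let $t(u)$ be the first $t$ with $R_t\leq e^{-u}$. As $u\to\infty$, we have $t(u)\to\infty$ and $e^uR_{t(u)}\to1$. Let $\zeta$ be the first $t\geq t(u-m)$ at which $y_t(j)\geq\Delta_j-\epsilon$ for some $j$. We claim that, for large $u$,
\begin{equation}\label{eq:dich}
\PP_{t(u-m)}\big\{\zeta>t(u)\text{ and }\|y_{t(u)}\|>\epsilon\big\}\leq1/2 .
\end{equation}

Let $C=\sup_{x\geq0}(32d\,x^\beta/\epsilon-x)$, and choose $\lambda>0$ with $e^{\lambda\epsilon}\geq2(C+2d)$. Put $\Psi_t=\sum_{j\in\Jsf}e^{\lambda y_t(j)}$ and $\gamma_t=\lambda h_t\epsilon/4$. Take $u$ so large that $\lambda h_t\leq\epsilon/8$ for all $t\geq t(u-m)$.

For $t(u-m)\leq t<\zeta$ we have $\|y_t+\xi_t\|\leq2$. If $y_t(j)>\beta\|y_t\|$, then $\EE_t[y_t(j)+\xi_t(j)]\leq-\epsilon$ by Lemma~\ref{l:comp}(i). Using \eqref{eq:y} and $e^x\leq1+x+x^2$ for $|x|\leq1$, we see that the $j$-th term of $\Psi_t$ is multiplied in conditional mean by at most $1-2\gamma_t$. Every other term is at most $\Psi_t^\beta$, and it is multiplied by at most $1+3\lambda h_t\leq1-2\gamma_t+4\lambda h_t$. Hence
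\[
\EE_t\Psi_{t+1}\leq(1-2\gamma_t)\Psi_t+8d\lambda h_t\Psi_t^\beta\leq(1-\gamma_t)\Psi_t+\gamma_tC .
\]
The sum of $h_t$ over $t(u-m)\leq t<t(u)$ is at least $\ln(R_{t(u-m)}/R_{t(u)})$, which exceeds $4/\epsilon$ for large $u$. So the corresponding sum of $\gamma_t$ exceeds $\lambda$. Since $\Psi_t\leq2de^\lambda$ before $\zeta$, iteration gives
\[
\EE_{t(u-m)}\big[\Psi_{t(u)}\1\{\zeta>t(u)\}\big]\leq2d+C .
\]
Markov's inequality now yields \eqref{eq:dich}.

\emph{Step 4: failure at one scale.} Let $E_u$ be the event that some time in $[t(u-m),t(u+m)]$ is not viable. For large $u$, any $t\in[t(u-m),t(u)]$ and any $j$,
\begin{equation}\label{eq:fail}
y_t(j)+X_t(j)>\epsilon\quad\text{implies}\quad E_u .
\end{equation}
Indeed, off $E_u$ we have $\|e_s\|\leq R_s\leq\epsilon_0$ throughout the window. With $t'=t(u+m)$, Lemma~\ref{l:comp}(ii) then gives
\[
R_{t'}\geq e_{t'}(j)\geq R_t\big(y_t(j)+X_t(j)\big)-R_{t'} .
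\]
Thus $y_t(j)+X_t(j)\leq2R_{t'}/R_{t(u)}$, and the right side tends to $2e^{-5/\epsilon}<\epsilon$.

By \eqref{eq:dich}, one of the following alternatives occurs with conditional probability at least $1/2$.
\begin{itemize}
\item We have $\zeta\leq t(u)$. Pick $j$ with $y_\zeta(j)\geq\Delta_j-\epsilon$. If $p_j=1$, then $\zeta$ is not viable. If $p_j<1$, then $X_\zeta(j)>2\epsilon-\Delta_j$ implies $E_u$, by \eqref{eq:fail}.
\item We have $\zeta>t(u)$ and $\|y_{t(u)}\|\leq\epsilon$. Then $X_{t(u)}(i)>2\epsilon$ implies $E_u$, by \eqref{eq:fail}.
\end{itemize}
Condition on the history at time $t=\min\{\zeta,t(u)\}$. In view of \eqref{eq:B}, Lemma~\ref{l:tilt} applies, with $\theta=B\epsilon$ in the first case and $\theta=\hat\theta$ in the second. For large $u$ and $s\geq t$,
\[
R_s/R_t\leq\min\{1,(1+\epsilon)e^uR_s\}\qquad\text{and}\qquad e^uR_s\leq e^m .
\]
In the second case we also have $e^uR_s\leq1$. Since $k_j$ is increasing and $k_j(\theta)\leq\theta^2/8$, the sum in Lemma~\ref{l:tilt} is in both cases at most
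\[
\Lambda(u):=\sum_{s\geq0}f(e^uR_s).
\]
Consequently, with a nonrandom error term as $u\to\infty$,
\begin{equation}\label{eq:scale}
\PP_{t(u-m)}(E_u)\geq\tfrac12\exp\big(-(1+o(1))(\ln2+\Lambda(u))\big).
\end{equation}

\emph{Step 5: averaging over scales.} Let $C_f=\sup_xf(x)/x$. Substituting $x=e^uR_s$ gives
\[
\int_0^L\Lambda(u)\,du\leq\sum_{s\geq0}\int_0^{e^LR_s}\frac{f(x)}x\,dx\leq\sum_{s\geq0}\min\{I_\epsilon,\,C_fe^LR_s\}.
\]
Choose $I_\epsilon<c_1<c_2<c$ and put $S=(L\ln L)/c_1$. Since $\omega(S)\sim L/c_1$, we have $L\leq c_2\omega(s)$ for all $s\geq S$ when $L$ is large. The terms with $s\geq S$ therefore add up to at most $C_f\sum_{s\geq S}e^{-(c-c_2)\omega(s)}=o(1)$. Hence
\[
\int_0^L\Lambda(u)\,du\leq\big(I_\epsilon/c_1+o(1)\big)L\ln L .
\]

Fix $\kappa\in(I_\epsilon/c_1,1)$. By Markov's inequality, there is a $\nu>0$ such that the set of $u\in[\sqrt L,L]$ with $\Lambda(u)\leq\kappa\ln L$ has measure at least $\nu L$ for all large $L$. This set contains at least $\nu L/(4m)$ points at mutual distance at least $2m$. Their windows overlap at most in endpoints, and they lie beyond $t_1$ when $L$ is large. Each $E_u$ is determined by the end of its window. Successive conditioning and \eqref{eq:scale} bound the probability in \eqref{eq:goal} by
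\[
\big(1-L^{-\kappa+o(1)}\big)^{\nu L/(4m)},
\]
which tends to zero as $L\to\infty$.
\end{proof}

\begin{remark}
The null set cannot be dropped. Take $d=1$, $\tau=1/2$ and a target equal to $0$ with probability $2/3$ and to $1$ otherwise. Then $q^*=0$. For any summable schedule, $q_0=-R_0/2$ gives $q_t=-R_t/2$ for all $t$.
\end{remark}

\begin{remark}
Part (ii) concerns the recursion \eqref{eq:ql}, and it is not a bound on all estimators. A method that stores the empirical shock distributions and solves the resulting Bellman equation recovers $q^*$ exactly once every $p_j$ is estimated with error below $\Delta$.
\end{remark}

If some quantile is neither the best nor the worst outcome, then the order $t/\ln t$ cannot be improved by any schedule or initial condition.

\begin{proposition}\label{p:all}
Suppose that $\mu:=1-\max\{p_{(g,+)},p_{(g,-)}\}$ is positive for some $g$. If $c>\ln(6/\tau_0)\ln(1/\mu)$, then $\PP(A_c)=0$ for every schedule and every $q_0$.
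\end{proposition}

\begin{proof}
Suppose $\PP(A_c)>0$. Then the schedule is summable, and with positive probability the bound $\|e_t\|\leq R_t$ holds for all $t$. While this bound holds and $R_t\leq\epsilon_0$, Lemma~\ref{l:comp}(ii) shows that $q_t(g)$ moves in each direction with conditional probability at least $\mu$.

If $\alpha_t>2R_{t+1}$, one of the two moves breaks the bound at time $t+1$. So this can happen for only finitely many $t$. Choose $s_0$ such that $R_{s_0}\leq\epsilon_0$ and $R_{t+1}\geq R_t/3$ for $t\geq s_0$. Let $s_{n+1}$ be the first $t$ with $R_t<\tau_0R_{s_n}/2$. Then $R_{s_n}\geq(\tau_0/6)^nR_{s_0}$.

If $q_t(g)$ moves away from $q^*(g)$ in all rounds $s_n,\dots,s_{n+1}-1$, its error reaches at least $\tau_0(R_{s_n}-R_{s_{n+1}})>R_{s_{n+1}}$. Hence $\sum_n\mu^{s_{n+1}-s_n}<\infty$. By Jensen's inequality, $n\mu^{(s_n-s_0)/n}$ is bounded, so $\omega(s_n)\geq(1-o(1))\,n/\ln(1/\mu)$. Comparing the lower bound on $R_{s_n}$ with Lemma~\ref{l:sum} gives $c\leq\ln(6/\tau_0)\ln(1/\mu)$.
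\end{proof}

\subsection{Classical Step Sizes}

The next result covers $\alpha_t=a(t+1)^{-\kappa}$ for all $a>0$ and $0<\kappa\leq1$.

\begin{theorem}\label{t:log}
Let the schedule be nonincreasing and nonsummable, with $\alpha_t\ln t\to0$ and $(\alpha_t/\alpha_{t+1}-1)\ln t\to0$. Then, for every $q_0$,
\[
\limsup_{t\to\infty}\frac{\|q_t-q^*\|}{\alpha_t\ln t}=\frac1{\theta^*}\qquad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
We first show that the error keeps returning to the scale of the step size. Let $\theta=4\Delta$, so that $\ell_j(\theta)\leq-2\Delta^2$ for all $j$. Put
\[
\Psi_t=\sum_{j\in\Jsf}e^{\theta e_t(j)/\alpha_t}\qquad\text{and}\qquad\Phi_t=\frac{\alpha_t}\theta\ln\Psi_t .
\]
Then $0\leq\Phi_t\leq\|e_t\|+\alpha_t\ln(2d)/\theta$. Splitting the indices according to whether $e_t(j)>\beta\|e_t\|$ and using Lemma~\ref{l:comp}(i), we get
\[
\EE_t\sum_je^{\theta e_{t+1}(j)/\alpha_t}\leq e^{-2\Delta^2}\Psi_t+2de^\theta\Psi_t^\beta .
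\]
There is a constant $K$ such that the right side is at most $e^{-\Delta^2}\Psi_t$ whenever $\|e_t\|>K\alpha_t$. For fixed $x$, the function $\alpha\mapsto\alpha\ln\sum_je^{x_j/\alpha}$ is increasing. Since $\alpha_{t+1}\leq\alpha_t$, Jensen's inequality gives $\EE_t\Phi_{t+1}\leq\Phi_t-\Delta\alpha_t/4$ when $\|e_t\|>K\alpha_t$. Letting $\rho_s$ be the first $t\geq s$ with $\|e_t\|\leq K\alpha_t$, we obtain
\begin{equation}\label{eq:ret}
\EE_s\sum_{s\leq t<\rho_s}\alpha_t\leq4\Phi_s/\Delta .
\end{equation}
In particular, $\rho_s$ is finite almost surely.

Fix $b>1/\theta^*$. Apply Lemma~\ref{l:bar} to both signs at time $\rho_s$ and let $s\to\infty$. This shows that, almost surely, $\|e_t\|\leq b\,\alpha_t\ln t$ for all large $t$. The upper bound follows, and so does $e_t\to0$.

For the lower bound, choose $j$ with $\theta_j=\theta^*$. Put $v=\ell_j'(\theta^*)>0$, so that $k_j(\theta^*)=\theta^*v$. Fix $0<y<1/\theta^*$, and set $m_s=\lceil(10b/\Delta)\ln s\rceil$ and $n_s=\lceil(y/v)\ln s\rceil$. Our assumptions give $\alpha_t/\alpha_s\to1$ uniformly over $s\leq t\leq s+m_s+n_s$. Let $E_s$ be the event that
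\[
\rho_s\leq s+m_s\qquad\text{and}\qquad\sum_{t=\rho_s}^{\rho_s+n_s-1}\eta_t(j)\geq vn_s .
\]
If $s$ is large and $\|e_s\|\leq b\,\alpha_s\ln s$, then \eqref{eq:ret} and Markov's inequality give $\PP_s\{\rho_s\leq s+m_s\}\geq1/2$. By (F3), it follows that $\PP_s(E_s)\geq s^{-\theta^*y+o(1)}$.

The sequence defined by $s_{l+1}=s_l+m_{s_l}+n_{s_l}$ satisfies $s_l=O(l\ln l)$, and $E_{s_l}\in\fF_{s_{l+1}}$. As $\theta^*y<1$, (F2) shows that infinitely many $E_{s_l}$ occur almost surely. When $E_s$ occurs and $s$ is large, Lemma~\ref{l:comp}(ii) yields
\[
e_{\rho_s+n_s}(j)\geq-K\alpha_s+\sum_{t=\rho_s}^{\rho_s+n_s-1}\alpha_t\eta_t(j)\geq(y-o(1))\,\alpha_s\ln s .
\]
Letting $y$ increase to $1/\theta^*$ completes the proof.
\end{proof}

\subsection{Adaptive Step Sizes}

The factor $\ln t$ in Theorem~\ref{t:main} arises because a schedule cannot react to bad samples. The following rule does react. It is in the spirit of \citet{kesten} and of backtracking in noisy binary search \citep{feige}.

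Fix $\Delta_0\in(0,\Delta]$ and a block length $N$. The \textbf{adaptive rule} holds the step size $\alpha$ constant for $N$ rounds. It then doubles $\alpha$ if the net change in $q$ over the block has norm at least $\Delta_0N\alpha/4$, and halves $\alpha$ otherwise.

\begin{theorem}\label{t:adapt}
Let $\chi_N\leq\Delta_0^2/2400$, with $\chi_N$ as in Lemma~\ref{l:block}. For every $q_0$ and $\alpha_0>0$, there is a constant $C_0$ such that, under the adaptive rule,
\begin{enumerate}
\item $\EE\|q_t-q^*\|\leq C_0(3/4)^{\lfloor t/N\rfloor}$ for all $t$, and
\item for each $\delta>0$, with probability at least $1-\delta$, we have $\|q_t-q^*\|\leq(C_0/\delta)(3/4)^{\lfloor t/N\rfloor}$ for all $t$.
\end{enumerate}
\end{theorem}

The hypothesis holds for some $N=O\big(\frac1{(1-\beta)\Delta_0^2}\ln\frac d{(1-\beta)\Delta_0}\big)$, with an absolute implied constant.

\begin{proof}
For block $n$, put
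\[
w_n=\Delta_0N\alpha_{nN}/16,\qquad y=\|e_{nN}\|/w_n,\qquad y'=\|e_{(n+1)N}\|/w_n,\qquad V_n=w_n\max\{1,y\}^2 .
\]
The step is doubled exactly when the net change has norm at least $4w_n$. By Lemma~\ref{l:block}, we have $y'\leq(y-8)^++1/2$ with conditional probability at least $1-\chi_N$. Suppose that this inequality holds.

If the step is halved, then $y-y'<4$. This forces $y\leq8$ and $y'\leq1/2$, so $V_{n+1}=w_n/2\leq V_n/2$. If the step is doubled, then $y+y'\geq4$. This forces $y\geq7/2$ and $y'\leq y$, so $V_{n+1}\leq2w_n(y/2)^2=V_n/2$.

On every path, $y'\leq y+16/\Delta_0$, and so $V_{n+1}\leq2w_n\max\{1,y'\}^2\leq2(17/\Delta_0)^2V_n$. Therefore
\[
\EE_{nN}V_{n+1}\leq\Big(\frac12+\frac{578\,\chi_N}{\Delta_0^2}\Big)V_n\leq\frac34V_n .
\]
Throughout block $n$ we have $\|e_t\|\leq\|e_{nN}\|+16w_n/\Delta_0\leq17V_n/\Delta_0$. With $C_0=17V_0/\Delta_0$, this proves (i). Part (ii) follows by applying (F1) to $(4/3)^nV_n/V_0$.
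\end{proof}

\section{Applications}\label{s:app}

We return to the decision process in Example~\ref{ex:mdp} and two variations on it.

\subsection{Median Preferences}

Let $\tau=1/2$, and let the next shock always be uniformly distributed on three points. Every $p_j$ equals $2/3$ or $1$, so there are no ties. If at least one target is random at $q^*$, then
\[
\Delta=\frac16,\qquad\theta^*=\ln4,\qquad I=\int_0^{\ln2}\ln\Big(\frac3{e^s+2e^{-s}}\Big)\frac{ds}s\approx0.117 .
\]
These values are the same for all rewards, laws of motion and discount factors. With $\alpha_t=1/(t+1)$, for instance, Theorem~\ref{t:log} gives $\limsup_t(t/\ln t)\|q_t-q^*\|=1/\ln4$ almost surely.

Fast convergence of Q-factors also identifies optimal policies. Let $\gamma$ be the smallest positive difference between two values of $q^*$ at the same state. If $\|q_t-q^*\|<\gamma/2$, then a policy that maximizes $q_t(x,\cdot)$ at each $x$ also maximizes $q^*(x,\cdot)$. Such a policy is optimal, by the principle of optimality in \citet[\S6.2]{source}. Under Theorem~\ref{t:adapt}, with probability at least $1-\delta$, this holds for all $t$ with $\lfloor t/N\rfloor>\log_{4/3}(2C_0/(\gamma\delta))$.

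\subsection{Ties}\label{ss:ties}

Suppose that $\Delta_j=0$ for some $j$, as can happen with median preferences and a fair coin. Then \eqref{eq:ql} almost surely fails to converge to $q^*$ under any schedule with $\sum_t\alpha_t^2=\infty$. Indeed, convergence would force $\alpha_t\to0$. Lemma~\ref{l:comp}(ii), which does not use Assumption~\ref{a:main}, would then give $e_t(j)\geq e_s(j)+\sum_{r=s}^{t-1}\alpha_r\eta_r(j)$ for all large $s$ and $t>s$. The summands are independent, uniformly bounded and centered, with infinite total variance, so the sums are almost surely unbounded above.

A small change in the quantile level removes the problem. The same $q^*$ solves the Bellman equation at every level $\tau'$ with $\max_g(1-p_{(g,-)})<\tau'<\tau$. This interval is nonempty, and Assumption~\ref{a:main} holds throughout it. Running \eqref{eq:ql} at level $\tau'$ therefore learns the original $q^*$ at the rates in Section~\ref{s:rates}, with constants computed at $\tau'$.

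\subsection{Nonlinear and State-Dependent Discounting}

Replace the target in Example~\ref{ex:mdp} with
\[
r(x,a)+b\Big(z',\max_{a'\in\Gamma(x')}q(x',a')\Big),
\]
where $b(z',\cdot)$ is increasing and Lipschitz with constant $\delta(z')$. Suppose there are positive weights $w$ such that $\delta(z')w(z')\leq\beta w(z)$ whenever $z'$ can follow $z$. This allows $\delta(z')>1$ in some states. After Q-factors and targets are divided by $w(z)$, condition \eqref{eq:disc} holds for all shocks of positive probability. Under Assumption~\ref{a:main}, the results of Section~\ref{s:rates} then apply to the recursion that uses step size $\alpha_tw(z)$ at state $(y,z)$, with errors measured in the $w$-weighted supremum norm.

\section{Conclusion}

We have determined how fast quantile Q-learning converges in finite, nondegenerate models without ties. Classical steps leave an error envelope of order $\alpha_t\ln t$. For diffuse schedules and almost every initial condition, the threshold rate is $\exp(-It/\ln t)$, while adaptive steps give geometric convergence. We have not settled the critical case $c=I$, nor the sharp constant when pairs are updated at unequal frequencies.

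\end{document}
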